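# Gradient Descent Recovers Tensors from an Order-Optimal Number of Tube-Wise Measurements

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the recovery of an $n\times n\times n_3$ tensor of tubal rank $r$, incoherence $\mu$ and condition number $\kappa$ from $m$ Gaussian measurements of each tube. Wu and Sun showed that factorized gradient descent (GD) with spectral initialization succeeds when $m\gtrsim(\mu r)^5\kappa^9n_3L^2/n$, where $L=\log(n\vee n_3)$. For the same algorithm, we prove that
$$m\gtrsim\kappa^2\log^2(2\kappa)\max\{\mu rn_3/n,\,1\}$$
suffices whenever $\mu rL^6\le n$. Without this restriction, an extra factor $L^2$ suffices. We also reduce the iteration count from $O(\kappa^2\log(1/\epsilon))$ to $O(\kappa\log(1/\epsilon))$. A lower bound shows that the log-free sample size is optimal up to a constant for bounded $\kappa$, and we show that nuclear norm minimization attains this order for every $\kappa$. The proof expands the GD trajectory in powers of the sensing operator and controls the expansion by a new count of Gaussian pairings.

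## 1 Introduction

Tensor compressed sensing (TCS) reconstructs a low-rank tensor from few linear measurements. When the data are distributed or streamed, each measurement may only see a small part of the tensor. Wu and Sun [1] introduced the following local model.

**Definition 1** (Tube-wise TCS). *Given matrices $Z_{ij}\in\mathbb R^{m\times n_3}$, a tensor $\mathcal X^\star\in\mathbb R^{n\times n\times n_3}$ is observed through*
$$\mathcal Y=\mathcal Z(\mathcal X^\star),\qquad \mathcal Y(i,j,:)=Z_{ij}\mathcal X^\star(i,j,:),\quad i,j\in[n].\tag{1}$$

Their Theorem 2 gives linear convergence of GD on a Burer–Monteiro factorization when the $Z_{ij}$ are Gaussian and
$$m\gtrsim(\mu r)^5\kappa^9n_3\log^2(n\vee n_3)/n.\tag{2}$$
To our knowledge, this is the best existing guarantee for (1). It permits compression ($m<n_3$) only for $r\lesssim n^{1/5}$, although the tensor has just $O(rnn_3)$ degrees of freedom. We ask whether GD can work at the information limit, and make three contributions.

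- **Tube-wise sample complexity.** We replace $(\mu r)^5\kappa^9$ in (2) by $\mu r\kappa^2\log^2(2\kappa)$, and remove the logarithmic factor for ranks up to nearly $n$. The algorithm is unchanged: it uses no projection and no sample splitting. A lower bound matches the dependence on $\mu,r,n,n_3$.
- **Computational complexity.** We allow a step size larger by a factor of order $\kappa$, which saves that factor in the iteration count.
- **Technical analysis.** We bound arbitrarily nested products of the sensing operator and incoherent matrices without logarithmic loss. This takes the place of leave-one-out analysis.

Table 1: Bounds for model (1), up to constants.

| Result | Method | Measurements per tube | Iterations |
|---|---|---|---|
| [1] | GD | $(\mu r)^5\kappa^9n_3L^2/n$ | $\kappa^2\log(1/\epsilon)$ |
| Theorem 1 | GD | $\kappa^2\log^2(2\kappa)\,\mu rn_3L^2/n$ | $\kappa\log(1/\epsilon)$ |
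| Theorem 1, $\mu rL^6\le n$ | GD | $\kappa^2\log^2(2\kappa)\,(\mu rn_3/n\vee1)$ | $\kappa\log(1/\epsilon)$ |
| Proposition 2, $\mu rL^6\le n$ | Convex | $\mu rn_3/n\vee1$ | – |
| Proposition 1 (necessary) | Any | $\mu rn_3/n\vee 1$ | – |

**Related works.**

- **Global and local TCS.** With dense Gaussian measurements, tensor nuclear norm minimization is order-optimal [3], and factorized GD is analyzed in [4]. Slice-wise sensing is studied in [5].
- **GD without explicit incoherence control.** The leave-one-out analyses of matrix completion [6, 7] are at least quadratic in $r$. Stöger and Zhu [8] obtain linear rank dependence for dense Gaussian matrix sensing.
- **Optimal matrix completion.** Cai, Lu and You [9] obtain near-optimal bounds for Riemannian methods with a multiscale initialization. The optimal order $\mu rn\log n$ is attained by convex programming in [10, 12], and by a specially designed spectral continuation method in Hariri [11]. The logarithm is necessary in that model [13].
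- **Origin of the techniques.** Our closest precedents are [10, 11]. The idea of expanding an iteration to finite order in the sampling operator is from [11]. Lemma 2 adapts [10, Lemma A.1], where the construction is credited to Albar, Junge and Zhao. Taking the moment order inversely proportional to the degree goes back to [13]. The main new ingredient is Lemma 3, which combines an encoding in the style of Füredi and Komlós [14] with Stallings' graph folding [15].

## 2 Preliminaries

**Notations.** We assume $n\ge3$ and write $N=n\vee n_3$ and $L=\log N$. The letter $C$ denotes universal constants that may change between occurrences. A superscript $*$ is the conjugate transpose. The adjoint $\mathcal Z^c$ applies $Z_{ij}^\top$ to tube $(i,j)$.

**Basics of t-SVD algebra** [2]. Applying the discrete Fourier transform (DFT) to every tube of $\mathcal X$ gives its Fourier slices $\overline X^{(k)}$, $k\in\mathbb Z_{n_3}$. The t-product $*$, the transpose $\top$ and the t-SVD act on these slices as the matrix product, conjugate transpose and SVD. A tensor is orthogonal if its slices are unitary. The spectral norm is $\|\mathcal X\|=\max_k\|\overline X^{(k)}\|$. The tensor nuclear norm is a constant multiple of $\sum_k\|\overline X^{(k)}\|_*$. We write $\mathcal X_{l::}$ for a horizontal slice and $\mathcal X_{ij:}$ for a tube.

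## 3 Local TCS via Burer–Monteiro factorization

The method of [1] applies GD to
$$\tfrac12\|\mathcal Z(\mathcal A*\mathcal B^\top)-\mathcal Y\|_F^2+\tfrac m8\|\mathcal A^\top*\mathcal A-\mathcal B^\top*\mathcal B\|_F^2,\qquad \mathcal A,\mathcal B\in\mathbb R^{n\times r\times n_3}.$$

**Algorithm 1** ([1]). Compute the rank-$r$ truncated t-SVD $\mathcal U*\mathcal S*\mathcal V^\top$ of $\mathcal Z^c(\mathcal Y)/m$. Set $\mathcal A^0=\mathcal U*\mathcal S^{1/2}$ and $\mathcal B^0=\mathcal V*\mathcal S^{1/2}$. With $\mathcal G^t=\mathcal Z^c(\mathcal Z(\mathcal A^t*\mathcal B^{t\top})-\mathcal Y)$, iterate
$$\begin{aligned}
\mathcal A^{t+1}&=\mathcal A^t-\eta\,\mathcal G^t*\mathcal B^t-\tfrac{m\eta}2\mathcal A^t*(\mathcal A^{t\top}*\mathcal A^t-\mathcal B^{t\top}*\mathcal B^t),\\
\mathcal B^{t+1}&=\mathcal B^t-\eta\,\mathcal G^{t\top}*\mathcal A^t-\tfrac{m\eta}2\mathcal B^t*(\mathcal B^{t\top}*\mathcal B^t-\mathcal A^{t\top}*\mathcal A^t).
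\end{aligned}\tag{3}$$

**Assumption 1.** *All Fourier slices of $\mathcal X^\star$ have rank $r$.*

Let $\mathcal X^\star=\mathcal U^\star*\mathcal S^\star*\mathcal V^{\star\top}$ be the skinny t-SVD. Let $\sigma_{\max}$ and $\sigma_{\min}$ be the extreme nonzero singular values over all slices, and let $\kappa=\sigma_{\max}/\sigma_{\min}$.

**Assumption 2** (Incoherence). *For all $l$, both $\|\mathcal U^\star_{l::}\|$ and $\|\mathcal V^\star_{l::}\|$ are at most $\sqrt{\mu r/n}$.*

**Remark 1.** Assumption 2 of [1] is printed with $\sqrt{\mu r/(nn_3)}$. It implies ours with the same $\mu$.

Let $\mathcal W^t=[\mathcal A^t;\mathcal B^t]$ and $\mathcal W^\star=[\mathcal U^\star;\mathcal V^\star]*(\mathcal S^\star)^{1/2}$. Let $\mathcal R^t$ be an orthogonal tensor minimizing $\|\mathcal W^t*\mathcal R-\mathcal W^\star\|_F$. Throughout, $\bar n_3$ denotes either of the following:
$$\bar n_3=n_3L^2\quad\text{(always allowed)},\qquad \bar n_3=n_3+L^6\quad\text{(allowed if }\mu rL^6\le n).\tag{4}$$

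**Theorem 1.** *There is a universal $C_0$ with the following property. Fix $\mathcal X^\star$ satisfying Assumptions 1 and 2, and let all entries of the $Z_{ij}$ be independent standard Gaussians. Suppose*
$$C_0\,\kappa^2\log^2(2\kappa)\,\frac{\mu r\bar n_3}{n}\le m\le n_3,\qquad N^{-10}\le m\eta\sigma_{\max}\le\frac12.\tag{5}$$
*Put $\theta=\kappa\log(2\kappa)\sqrt{\mu r\bar n_3/(mn)}$. With probability at least $1-N^{-10}$, Algorithm 1 satisfies, for all $t\ge0$,*
$$\|\mathcal W^t*\mathcal R^t-\mathcal W^\star\|\le C\theta\sqrt{\sigma_{\max}}\,\big(1-\tfrac12m\eta\sigma_{\min}\big)^t,\tag{6}$$
$$\max_{l\in[2n]}\|(\mathcal W^t*\mathcal R^t-\mathcal W^\star)_{l::}\|\le C\theta\sqrt{\frac{\mu rL\sigma_{\max}}n}\,\big(1-\tfrac12m\eta\sigma_{\min}\big)^t.\tag{7}$$

**Corollary 1** (Tube-wise bound). *For $\eta=1/(2m\sigma_{\max})$, on the same event,*
$$\max_{i,j}\|(\mathcal A^t*\mathcal B^{t\top}-\mathcal X^\star)_{ij:}\|_F\le C\frac{\mu rL}{n}\sigma_{\max}\Big(1-\frac1{4\kappa}\Big)^t.$$

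*Computational complexity.* The initialization and each iteration cost the same as in [1]. Relative accuracy $\epsilon$ now takes $O(\kappa\log(1/\epsilon))$ iterations.

*Sample complexity.* If $\mu rL^6\le n$, the second choice in (4) gives $\mu r\bar n_3/n\le\mu rn_3/n+1$. In particular, one measurement per tube is enough once $n\gtrsim\kappa^2\log^2(2\kappa)\mu r(n_3+L^6)$. The next two results identify $\mu rn_3/n$ as the correct order.

**Proposition 1** (Lower bound). *Let $1<\mu\le n/r$ and $m<\mu rn_3/(2n)$. For every measurable estimator, some tensor satisfying Assumptions 1 and 2 with $\kappa\le2$ is recovered with probability zero.*

**Proposition 2** (Arbitrary condition number). *In the setting of Theorem 1, replace (5) by $C_0\mu r\bar n_3/n\le m\le n_3$. With probability at least $1-N^{-10}$, $\mathcal X^\star$ is the unique minimizer of the tensor nuclear norm subject to $\mathcal Z(\mathcal X)=\mathcal Y$.*

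**Remark 2.** Condition (5) leaves out two cases that [1] formally allows. One is $m>n_3$, where each tube is already determined by its own measurements. The other is step sizes below $N^{-10}/(m\sigma_{\max})$.

## 4 Theoretical analysis

This section states the intermediate results, which are proved in the appendices. Rescale so that $\sigma_{\min}=1$, and set
$$h=m\eta,\qquad \nu=\mu r/n,\qquad \varepsilon=\sqrt{\nu\bar n_3/m},\qquad D=\lceil20L\rceil.$$
By (5), we have $1/n\le\nu\le\varepsilon^2$, $\kappa\le N$ and $N^{-11}\le h\le1/(2\kappa)$. Enlarging $C_0$ makes $\theta=\varepsilon\kappa\log(2\kappa)$ smaller, and $n$ larger, than any given constant. The constants $C$ do not depend on $C_0$.

**The noise operator.** Let $\mathfrak M$ be the algebra of tuples $M=(M_k)_{k\in\mathbb Z_{n_3}}$ of complex $2n\times2n$ matrices. We view them as block diagonal matrices, with the usual trace and norms. Thus $\|M\|_F\le2N\|M\|$. Let $\|M\|_{2,\infty}$ be the largest row norm.

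The *dilation* of a tensor is the Hermitian element with its Fourier slices as upper right blocks and with zero diagonal blocks. Let $X=X_+-X_-$ be the dilation of $\mathcal X^\star$, split into positive and negative parts. Let $P$ and $\Pi$ project onto the ranges of $X_+$ and $X$, and let $P^\perp=I-P$. By Assumption 2, the diagonal entries of $\Pi$ are at most $\nu$.

Let $\zeta_{ijp}$ be the unitary DFT of row $p$ of $Z_{ij}$. Define $\mathcal N:\mathfrak M\to\mathfrak M$ by
$$\mathcal N(M)_k(i,n+j)=\frac1m\sum_{p=1}^m\sum_{k'}\Big(\zeta_{ijp}(k)\overline{\zeta_{ijp}(k')}-\delta_{kk'}\Big)M_{k'}(i,n+j).\tag{8}$$
The entries $(n+j,i)$ are defined in the same way with conjugated coefficients, and the diagonal blocks are zero. On dilations, $\mathcal N$ acts as $\mathcal Z^c\mathcal Z/m-\mathrm{Id}$. It is self-adjoint for the Frobenius inner product, and $\mathcal N(M)^*=\mathcal N(M^*)$.

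Except with probability $2N^4e^{-N/2}$, every entry of every $Z_{ij}$ has square at most $N$. In that case,
$$\|\mathcal N(M)\|_F\le N^2\|M\|_F,\qquad\|\mathcal N(M)\|\le2N^3\|M\|\qquad\text{for all }M.\tag{9}$$
On the expressions that GD generates, however, $\mathcal N$ behaves as if its norm were $O(\varepsilon)$.

**Definition 2.** *A deterministic $G\in\mathfrak M$ is* flat *if $\|G\|\le1$ and the orthogonal projectors onto the ranges of $G$ and $G^*$ have diagonal entries at most $\nu$. Recursively, a* word *is a finite product with at least one flat factor, in which every other factor is flat or equals $\mathcal N(w)$ for a word $w$. The* degree *is the total number of occurrences of $\mathcal N$.*

For example, $f(X)$ is flat if $f(0)=0$ and $|f|\le1$ on the spectrum of $X$. Products and adjoints of words are words.

**Theorem 2.** *Assume $\varepsilon\le1$. Let $x$ be $w$ or $\mathcal N(w)$ for a word $w$, and let $d\ge1$ be the degree of $x$. Let $q\ge1$ be an integer with $s:=2qd\le50L$. Then*
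$$\mathbb E\operatorname{tr}(xx^*)^q\le N^3(C\varepsilon)^s.$$
*If $x$ is a word, then also $\mathbb E\|x\|_{2,\infty}^{2q}\le N^3(C\varepsilon)^s(\nu L)^q$.*

**Series of words.** The words of degree $d$ span a finite-dimensional space of $\mathfrak M$-valued polynomials in the $Z_{ij}$. On it, let $|x|_d$ be the infimum of $\sum|c_j|$ over representations $x=\sum c_jw_j$ by words of degree $d$. This is a norm, because those words are uniformly bounded at each fixed value of the $Z_{ij}$.

Fix $\rho=C_1\varepsilon$, where $C_1\ge1$ is a universal constant chosen in Appendix C.2. Let $\mathfrak A$ consist of the formal series $x=\sum_dx_d\lambda^d$, with $x_d$ in the degree-$d$ space and $\lambda^*=\lambda$, for which $\|x\|_\rho:=\sum_d\rho^d|x_d|_d<\infty$. On series, $\mathcal N$ acts coefficientwise and also multiplies by $\lambda$. By Definition 2, $\mathfrak A$ is a Banach $*$-algebra with
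$$\|xy\|_\rho\le\|x\|_\rho\|y\|_\rho,\qquad\|\mathcal N(x)y\|_\rho\le\rho\|x\|_\rho\|y\|_\rho.\tag{10}$$
The norm $\|\cdot\|_\rho$ is deterministic. It controls the first $D$ coefficients of a series as follows. Write $\mathcal H_{x,y}(M)=\mathcal N(Mx^*+xM^*)y$.

**Proposition 3.** *Let $x,y\in\mathfrak A$ and $u\ge1$. With probability at least $1-u^{-2}N^{-30}$, for all $0\le d\le D$,*
$$\max\Big\{\|x_d\|,\ \frac{\|x_d\|_{2,\infty}}{\sqrt{\nu L}},\ \frac{\|\mathcal N(x_d)\|}\rho\Big\}\le u4^{-d}\|x\|_\rho,$$
$$\Big\|\sum_{i+j=d}\mathcal H_{x_i,y_j}\Big\|_{F\to F}\le u4^{-d}\rho\|x\|_\rho\|y\|_\rho.$$

**The error recursion.** Let $W^t$ be the tuple of Fourier slices of $\mathcal W^t$. Put
$$S^t=\tfrac12W^tW^{t*},\qquad Y^t=(S^t-X_+)P.$$
Call $Y$ *admissible* if $Y=YP$ and $PY$ is Hermitian; every $Y^t$ is admissible. For admissible $Y$ of norm at most $1/4$, in either $\mathfrak M$ or $\mathfrak A$, define
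$$\begin{gathered}a=X_++PY,\qquad a^{-1}=\sum_{j\ge0}(-X_+^\dagger Y)^jX_+^\dagger,\qquad Q=P+P^\perp Ya^{-1},\\ E=QaQ^*-X_+,\qquad\Theta=2\mathcal N(E)Q,\qquad\Gamma=(E+X_-)Q+\Theta,\\ \Phi(Y)=(Q-h\Gamma)a(Q-h\Gamma)^*P-X_+.\end{gathered}\tag{11}$$
Here $\dagger$ is the pseudoinverse, so $aa^{-1}=a^{-1}a=P$.

**Lemma 1.** *The element $\Phi(Y)$ is admissible. Moreover, $\Phi(Y)=\mathcal TY-h\Psi(Y)$, where $\mathcal TY=Y-h(|X|Y+YX_+)$ and*
$$\Psi(Y)=2EY+\Theta a+Qa\Theta^*P-h(YX_++X_-Y+EY+\Theta a)(Q^*Y+\Theta^*P).\tag{12}$$
*If $\|Y^t\|\le1/4$, then $Y^{t+1}=\Phi(Y^t)$.*

**Theorem 3** (Initialization). *There is an admissible $y^0\in\mathfrak A$ with $\|y^0\|_\rho\le C\theta$ such that $\|Y^0-\sum_{d\le D}y^0_d\|_F\le N^{-4}$ with probability at least $1-N^{-30}$.*

To prove Theorem 1, we first run the recursion in $\mathfrak A$, where (10) makes it contract deterministically. Truncating at degree $D$ gives an approximate GD trajectory, controlled by Proposition 3. We then show that the true iterates stay close to it.

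## 5 Conclusion and future work

For bounded condition number and $\mu r\le n/L^6$, plain GD with spectral initialization needs only a constant multiple of the number of tube-wise measurements that any method needs. We do not know whether GD requires the factor $\kappa^2\log^2(2\kappa)$; Proposition 2 shows that the recovery problem itself does not. The exponent of $L^6$ has not been optimized. Noisy measurements and overestimated ranks remain to be studied.

## References

[1] T. Wu, Y. Sun. Non-convex tensor recovery from tube-wise sensing. NeurIPS, 2025.

[2] M. Kilmer, C. Martin. Factorization strategies for third-order tensors. Linear Algebra Appl., 2011.

[3] C. Lu, J. Feng, Z. Lin, S. Yan. Exact low tubal rank tensor recovery from Gaussian measurements. IJCAI, 2018.

[4] Z. Liu, Z. Han, Y. Tang, X.-L. Zhao, Y. Wang. Low-tubal-rank tensor recovery via factorized gradient descent. IEEE Trans. Signal Process., 2024.

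[5] T. Wu, Y. Sun, J. Fan. Non-convex tensor recovery from local measurements. AAAI, 2025.

[6] C. Ma, K. Wang, Y. Chi, Y. Chen. Implicit regularization in nonconvex statistical estimation. Found. Comput. Math., 2020.

[7] J. Chen, D. Liu, X. Li. Nonconvex rectangular matrix completion via gradient descent without $\ell_{2,\infty}$ regularization. IEEE Trans. Inf. Theory, 2020.

[8] D. Stöger, Y. Zhu. Non-convex matrix sensing: breaking the quadratic rank barrier in the sample complexity. COLT, 2025.

[9] J.-F. Cai, X. Lu, J. You. Near-optimal nonconvex matrix completion. arXiv:2609.17048.

[10] E. Hariri. Optimal matrix completion. arXiv:2611.40571.

[11] E. Hariri. Optimal sampling and nonconvex recovery for matrix completion. arXiv:2612.47139.

[12] H. Yan et al. Achieving order-optimal matrix completion via nuclear norm minimization. arXiv:2612.05894.

[13] E. Candès, T. Tao. The power of convex relaxation: near-optimal matrix completion. IEEE Trans. Inf. Theory, 2010.

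[14] Z. Füredi, J. Komlós. The eigenvalues of random symmetric matrices. Combinatorica, 1981.

[15] J. Stallings. Topology of finite graphs. Invent. Math., 1983.

# Appendices

## A Proof for GD stage

### A.1 Proof of Lemma 1

Admissibility of $\Phi(Y)$ is immediate from (11). The definitions also give
$$Qa=X_++Y,\qquad Q^*P=P,\qquad E=Y+QY^*P^\perp,\qquad EP=Y.\tag{13}$$
Hence
$$\Gamma a=YX_++X_-Y+EY+\Theta a,\qquad \Gamma^*P=Q^*Y+\Theta^*P,$$
$$Qa\Gamma^*P=(X_++E)Y+Qa\Theta^*P.$$
Substituting these into $\Phi(Y)=Y-h\Gamma a-hQa\Gamma^*P+h^2\Gamma a\Gamma^*P$ proves (12).

In the Fourier domain, (3) reads
$$W^{t+1}=\big(I-h[S^t-X+2\mathcal N(S^t-X_+)]\big)W^t.$$
Suppose $\|Y^t\|\le1/4$. Each slice of $PS^tP=a$ has rank $r$, and each slice of $S^t$ has rank at most $r$. The Schur complement of $a$ in $S^t$ therefore vanishes, so $S^t=QaQ^*$. It follows that $S^{t+1}=(Q-h\Gamma)a(Q-h\Gamma)^*$. ∎

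### A.2 Contraction of the formal trajectory

Let $y\in\mathfrak A$ be admissible with $\delta=\|y\|_\rho\le1/4$. The elements $P$, $X_+^\dagger$ and $X_\pm/\kappa$ are flat. Thus (10), (11) and (13) give
$$\|a^{-1}\|_\rho\le\tfrac43,\quad\|a\|_\rho\le2\kappa,\quad\|Q-P\|_\rho\le3\delta,\quad\|E\|_\rho\le5\delta,\quad\|\Theta\|_\rho\le20\rho\delta.\tag{14}$$
Since $h\kappa\le1/2$, (12) yields $\|\Psi(y)\|_\rho\le C(\delta+\rho\kappa)\delta$.

Put $[y]=\|\Pi y\|_\rho+\|(I-\Pi)y\|_\rho$, which lies between $\delta$ and $3\delta$. We have
$$\Pi\mathcal Ty=\tfrac12(\Pi-2h|X|)\Pi y+\tfrac12\Pi y(P-2hX_+),$$
$$(I-\Pi)\mathcal Ty=(I-\Pi)y(P-hX_+).$$
The multipliers $\Pi-2h|X|$, $P-2hX_+$ and $P-hX_+$ have $\rho$-norms at most $1$, $1-2h$ and $1-h$. Therefore
$$[\Phi(y)]\le\big(1-h+Ch(\delta+\rho\kappa)\big)[y].$$
Start from $y^0$ in Theorem 3 and set $y^{t+1}=\Phi(y^t)$. Since $\rho\kappa\le C\theta$ and $\theta$ is small, induction gives
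$$\|y^t\|_\rho\le C\theta(1-0.9h)^t.\tag{15}$$

### A.3 The truncated trajectory

Put $\gamma=1-h/2$, $u_t=(\gamma/(1-0.9h))^t$ and $\tilde Y^t=\sum_{d\le D}y_d^t$. Each $\tilde Y^t$ is admissible.

For every $t$, apply Proposition 3 with $u=u_t$ to $y^t$, to $E(y^t)$, and to the pairs $(Q-P,Q)$ and $(P,Q-P)$, where $Q=Q(y^t)$. Also apply it with $u=1$ to $(P,P)$. We have $\sum_tu_t^{-2}\le3/h\le3N^{11}$. So all these events, (9) and the event of Theorem 3 hold together with probability at least $1-N^{-10}$. Fix such a realization. By (15),
$$\sum_{d\le D}2^d\|y^t_d\|\le C\theta\gamma^t,\qquad\|\tilde Y^t\|_{2,\infty}\le C\theta\sqrt{\nu L}\,\gamma^t.\tag{16}$$

We claim that, with $E$ and $Q$ evaluated at $\tilde Y^t$,
$$\|\mathcal N(E)\|+\|\mathcal H_{Q,Q}\|_{F\to F}\le C\rho,\qquad\|\tilde Y^{t+1}-\Phi(\tilde Y^t)\|_F\le hN^{-5}\gamma^t.\tag{17}$$

Consider the Banach algebra of power series with coefficients in $\mathfrak M$ and norm $\sum_d2^d\|x_d\|$. By (9), $\lambda\mathcal N$ has norm at most $4N^3$ on it. Evaluate (11) and (12) at $\hat y=\sum_{d\le D}y_d^t\lambda^d$, with $\lambda\mathcal N$ in place of $\mathcal N$. By (16), and as in (14), the series $Q(\hat y)$, $E(\hat y)$ and $\Psi(\hat y)$ have norms at most $2$, $C\gamma^t$ and $CN^6\gamma^t$. They have three further properties.

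- Their values at $\lambda=1$ are $Q(\tilde Y^t)$, $E(\tilde Y^t)$ and $\Psi(\tilde Y^t)$.
- Their coefficients through degree $D$ are those of $Q(y^t)$, $E(y^t)$ and $\Psi(y^t)$.
- Their tails beyond degree $D$, evaluated at $\lambda=1$, are at most $2^{-D}\le N^{-13}$ times their norms.

The difference $\tilde Y^{t+1}-\Phi(\tilde Y^t)$ is $h$ times the tail of $\Psi(\hat y)$. Its Frobenius norm is thus at most $ChN^{-6}\gamma^t$, which proves the second claim.

For the first claim, write $\mathcal H_{Q,Q}=\mathcal H_{P,P}+\mathcal H_{Q-P,Q}+\mathcal H_{P,Q-P}$. By Proposition 3, (14) and (15), the terms through degree $D$ contribute at most $C\rho$ to each of the two norms. By (9), the tails contribute at most $CN^{-10}\le\rho$. This proves (17).

### A.4 Comparison with the true iterates

Let $Y$ be admissible with $\|Y-\tilde Y^t\|_F\le N^{-4}$. Then $\|Y\|\le C\theta$. The derivatives in an admissible direction $\dot Y$ are
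$$\dot a=P\dot Y,\qquad \dot Q=(I-Q)\dot Ya^{-1},\qquad\dot E=MQ^*+QM^*,\quad\text{where }M=(I-\tfrac12Q)\dot Y.$$
Each has Frobenius norm at most $C\|\dot Y\|_F$. By (9), moving from $\tilde Y^t$ to $Y$ therefore changes the first quantity in (17) by at most $CN^{-2}\le\rho$. So the first bound in (17) also holds at $Y$. Consequently $\|\Theta\|\le C\rho$, and
$$\|\dot\Theta\|_F=\|2\mathcal H_{Q,Q}(M)+2\mathcal N(E)\dot Q\|_F\le C\rho\|\dot Y\|_F.$$
The product rule in (12) now gives $\|\dot\Psi\|_F\le C(\theta+\rho\kappa)\|\dot Y\|_F\le0.1\|\dot Y\|_F$.

On $\{Y:Y=YP\}$, the map $\mathcal T$ is self-adjoint with spectrum in $[0,1-h]$. Thus $\Phi$ is $(1-0.9h)$-Lipschitz on the admissible Frobenius ball of radius $N^{-4}$ around $\tilde Y^t$.

We prove $\|Y^t-\tilde Y^t\|_F\le N^{-4}\gamma^t$ by induction. The case $t=0$ is Theorem 3. If the bound holds at time $t$, then Lemma 1 and (17) give
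$$\|Y^{t+1}-\tilde Y^{t+1}\|_F\le(1-0.9h)N^{-4}\gamma^t+hN^{-5}\gamma^t\le N^{-4}\gamma^{t+1}.$$
Since $N^{-4}\le\theta\sqrt\nu$, (16) implies
$$\|Y^t\|\le C\theta\gamma^t,\qquad\|Y^t\|_{2,\infty}\le C\theta\sqrt{\nu L}\,\gamma^t.\tag{18}$$

### A.5 Proof of (6), (7) and Corollary 1

Work in one Fourier slice and drop the index $t$. Write $W^\star=\sqrt2\,\Omega\Sigma^{1/2}$, where $\Omega$ has orthonormal columns, $\Omega\Omega^*=P$ and $I\preceq\Sigma\preceq\kappa I$. Put
$$\delta=\|Y\|,\qquad\alpha=\Omega^*S\Omega,\qquad J=\Sigma^{1/2}(\Sigma^{1/2}\alpha\Sigma^{1/2})^{-1/2}\Sigma^{1/2}.$$
Then $J\alpha J=\Sigma$ and $(1-\delta)\Sigma\preceq\alpha\preceq(1+\delta)\Sigma$. Operator monotonicity of the square root gives $\sqrt{1-\delta}\,I\preceq J^{-1}\preceq\sqrt{1+\delta}\,I$. Hence $\|J^{-1}-I\|\le\delta$ and $\|J\|\le2$.

The optimal alignment is the polar factor $R=W^*W^\star(W^{\star*}WW^*W^\star)^{-1/2}$, so $WR=\sqrt2\,S\Omega J\Sigma^{-1/2}$. Using $S\Omega=\Omega\alpha+P^\perp Y\Omega$ and $\alpha J=J^{-1}\Sigma$, we obtain
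$$WR-W^\star=\sqrt2\,\Omega(J^{-1}-I)\Sigma^{1/2}+\sqrt2\,P^\perp Y\Omega J\Sigma^{-1/2}.$$
This matrix has norm at most $C\sqrt\kappa\,\delta$. Its rows have norm at most $C(\sqrt{\nu\kappa}\,\delta+\|Y\|_{2,\infty})$. Now (18) gives (6) and (7) after undoing the scaling.

The rows of $W^\star$ have norm at most $\sqrt{\nu\sigma_{\max}}$. So (7) bounds every Fourier entry of $\mathcal A^t*\mathcal B^{t\top}-\mathcal X^\star$ by $C\nu L\sigma_{\max}\gamma^t$. Parseval's identity gives Corollary 1. ∎

## B Proof for spectral initialization

The dilation of $\mathcal Z^c(\mathcal Y)/m$ is $X+\Upsilon$, where $\Upsilon=\mathcal N(X)$. In each slice, $S^0$ is the part of $X+\Upsilon$ belonging to its $r$ largest eigenvalues.

All integrals below run over the boundary of $\{z:\operatorname{Re}z\ge1/2,\ |z|\le2\kappa\}$. On this contour, $K_z=(zI-X)^{-1}$ satisfies $\|K_z\|\le2/|z|\le4$. Set $y_0^0=0$ and
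$$y_d^0=\frac1{2\pi\mathrm i}\oint z(K_z\Upsilon)^dK_z\,dz\;P\qquad(d\ge1).$$
The contour is symmetric under conjugation, so the factor before $P$ is Hermitian. Hence $y^0$ is admissible.

We can write $K_z=z^{-1}I+3|z|^{-1}G_z$ with $G_z$ flat, and $X/\kappa$ is flat. Thus $|(K_z\Upsilon)^dK_zP|_d\le\kappa^d(4/|z|)^{d+1}$. Since $\rho\kappa\le1/16$, summing over $d$ gives
$$\|y^0\|_\rho\le C\rho\kappa\oint\frac{|dz|}{|z|}\le C\rho\kappa\log(2\kappa)\le C\theta.$$

Proposition 3 with $x=X$ gives $\|\Upsilon\|\le\rho\kappa\le1/16$ with probability at least $1-N^{-30}$. By Weyl's inequality, the contour then encloses exactly the $r$ largest eigenvalues of each slice. The Cauchy formula and the Neumann series give $Y^0=\sum_{d\ge1}y_d^0$. The terms with $d>D$ have total spectral norm at most $C\kappa2^{-D}$, hence Frobenius norm at most $N^{-4}$. This proves Theorem 3. ∎

## C Proof for concentration

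### C.1 Proof of Theorem 2

Put $q'=0$ for the trace bound. Put $q'=q$ for the row bound, where we estimate $\sum_{k,l}\operatorname{tr}(e_le_l^*x_kx_k^*)^q\ge\|x\|_{2,\infty}^{2q}$.

**Polygons.** Call each of the $s$ occurrences of $\mathcal N$ in $(xx^*)^q$ a *node*. Draw a root polygon whose sides are the factors of $(xx^*)^q$ in cyclic order. For each node $\mathcal N(w)$, draw another polygon whose sides are the factors of $w$ and one closing side.

A node owns two *Gaussian sides*: the factor $\mathcal N(w)$ in its parent polygon, and the closing side of its own polygon. All other sides are flat; let $f$ be their number. Polygons and nodes, joined by the Gaussian sides, form a tree.

Expanding the trace by (8) means summing over a frequency for each polygon, an index $p\in[m]$ for each node, and a *label* in $[2n]$ for each corner. The two sides of a node have the same end labels. If $q'=q$, the $q$ root corners between copies of $xx^*$ also share a label.

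Split each $\mathcal N$ into its two off-diagonal blocks, and fix one of the $2^s$ resulting terms. Each Gaussian side now has a row end with label $i$ and a column end with label $n+j$. It carries the variable $\zeta_{ijp}(\pm k)$, where $k$ is the frequency of its polygon and the sign is fixed.

**Pairings.** We have
$$\mathbb E\,\zeta_{ijp}(k)\zeta_{i'j'p'}(k')=\mathbf 1\{(i,j,p)=(i',j',p'),\ k+k'=0\}.$$
By Wick's formula and the centering in (8), the expectation is a sum over pairings of the $2s$ Gaussian sides in which no node is paired with itself. A pair identifies its row ends, its column ends and its indices $p$. It also determines either of its frequencies from the other. We discard pairings that force a row end and a column end to share a label, since they contribute zero.

For a given pairing, define the following.

- A *block* is a connected component of nodes under the pairs. Each has at least two nodes, so their number $b$ is at most $s/2$.
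- A *group* is a connected component of polygons under the pairs. Let $c$ be their number.
- A *class* is a maximal set of corners forced to share a label. Let $v$ be their number.

There are $m^b$ choices of the indices $p$ and at most $n_3^c$ choices of frequencies. Erasing every symbol $\mathcal N$ leaves a cyclic product of the $f$ flat factors. Each corner corresponds to a junction between two consecutive factors of this product. So Lemma 2 bounds the sum over labels, and the pairing contributes at most
$$2n\,m^{b-s}n_3^c\,\nu^{f-v}\tag{19}$$
in absolute value.

**Two graphs.** The *frequency graph* has the blocks and groups as vertices. Each pair is an edge joining its block to its group. This graph is a quotient of the tree above, so it is connected. Its cycle rank is
$$g_1=s-b-c+1\ge0.$$

Mark one flat side in each non-root polygon. If $q'=q$, also mark one flat root side in each copy of $xx^*$. The *label graph* has the classes as vertices. It has one edge for each block, joining the block's row and column classes, and one for each unmarked flat side.

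This graph is also connected. A non-root polygon minus its marked side is a path through all its corners, and it shares labels with its parent. The root is a cycle if $q'=0$. If $q'=q$, every root corner is joined to the shared label. The cycle rank is therefore
$$g_2=b+(f-s-q')-v+1\ge0.$$
In terms of these ranks, the exponents in (19) are
$$c=s-b+1-g_1,\qquad f-v=s-b+q'-1+g_2.$$

**Summation.** There are at most $(2s)^s\le(100L)^s$ pairings, and $s-b\ge s/2$. If $\bar n_3=n_3L^2$, then (19) is at most $2N^3(\varepsilon/L)^s\nu^{q'}$, and the theorem follows.

Otherwise, $L^6\le\bar n_3\le2N$ and $\nu\le L^{-6}$. Put $g=g_1+g_2$. Using $n_3^c\le\bar n_3^c$, we bound (19) by
$$4N^3\varepsilon^s\nu^{q'}L^{-6g}.$$
By Lemma 3 and the bound $(2s)^s$, the number of pairings with a given $g$ is at most
$$2^{6s}(100L)^{\min\{6g+q',s\}}\le C^sL^{6g+q'}.$$
Sum over the $s$ values $g<s$. For all $g\ge s$ together, use $(100L)^sL^{-6s}\le100^s$. Including the $2^s$ block choices, the total is at most $N^3(C\varepsilon)^s(\nu L)^{q'}$. ∎

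### C.2 Proof of Proposition 3

For $1\le d\le D+1$, take $q=\lceil L/d\rceil$, so that $2L\le2qd\le50L$. Since $N\le e^{qd}$, Theorem 2 bounds the $2q$-th moment norm of $\|x\|$ by $(C\varepsilon)^d$ for each expression $x$ of degree $d$ that it covers. For words, the same bound holds for $\|x\|_{2,\infty}/\sqrt{\nu L}$.

Next let $w,w'$ be words with $\deg w+\deg w'+1=d$. Let $\mathcal K$ be either $M\mapsto\mathcal N(Mw^*)w'$ or $M\mapsto\mathcal N(wM)w'$. Their Frobenius adjoints are $M\mapsto\mathcal N(Mw'^*)w$ and $M\mapsto w^*\mathcal N(Mw'^*)$. All four maps send words to words and raise the degree by $d$.

The space $\mathfrak M$ has an orthonormal basis of $4n^2n_3$ flat elements $G$, namely the outer products of Fourier vectors of $\mathbb C^{2n}$ placed in a single slice. Let $\mathcal K_q=\cdots\mathcal K\mathcal K^*\mathcal K$ have $q$ factors. Then
$$\|\mathcal K\|_{F\to F}^{2q}\le\operatorname{Tr}(\mathcal K^*\mathcal K)^q=\sum_G\|\mathcal K_qG\|_F^2.$$
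Apply Theorem 2 with exponent one to each word $\mathcal K_qG$, which has degree $qd$. This bounds the $2q$-th moment norm of $\|\mathcal H_{w,w'}\|_{F\to F}$ by $(C\varepsilon)^d$.

Let $C_2\ge1$ be a common constant in these bounds, and set $C_1=4e^{20}C_2$. Phases can be absorbed into words, so Minkowski's inequality extends the bounds to the coefficients of series. Consider any quantity in the proposition, and let $d\ge1$ be its total degree. Its $2q$-th moment norm is at most $u^{-1}e^{-20d}$ times the asserted bound. By Markov's inequality, that bound fails with probability at most $u^{-2q}e^{-40qd}\le u^{-2}N^{-40}$. The bounds of total degree zero hold deterministically. A union bound over at most $4(D+1)$ events completes the proof. ∎

### C.3 Technical lemmas

**Lemma 2** (after [10]). *Let $G_1,\dots,G_f$ be slices of flat elements. Partition $[f]$ into $v$ classes, and give each class a set of allowed labels in $[2n]$. Sum over all allowed labelings $(l_j)$ that are constant on classes, with $l_0=l_f$. Then*
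$$\Big|\sum_l\prod_{j=1}^fG_j(l_{j-1},l_j)\Big|\le2n\,\nu^{f-v}.$$

*Proof.* Let $\phi_{jl}$ and $\psi_{jl}$ be the projections of $e_l$ onto the ranges of $G_j^*$ and $G_{j+1}$, with indices taken cyclically. Their squared norms are at most $\nu$. Also $\sum_l\phi_{jl}\phi_{jl}^*\preceq I$, and likewise for $\psi$. The sum to be bounded equals $\sum_l\operatorname{tr}\prod_jG_j\phi_{jl_j}\psi_{jl_j}^*$.

Give each class an auxiliary tensor factor with basis $e_0,\dots,e_{2n}$. Define
$$T_j=\sum_{l\text{ allowed}}\phi_{jl}\psi_{jl}^*\otimes e_\alpha e_\beta^*,$$
where $e_\alpha e_\beta^*$ acts on the factor of the class of $j$. Take $(\alpha,\beta)=(0,l)$, $(l,l)$ or $(l,0)$ according as $j$ is the first, an interior or the last member of its class. Take $(0,0)$ if $j$ is its only member.

For a first member, $\|T_jT_j^*\|=\|\sum_l\|\psi_{jl}\|^2\phi_{jl}\phi_{jl}^*\|\le\nu$, so $\|T_j\|\le\sqrt\nu$. The same holds for a last member. For an interior member, $\|T_j\|\le\nu$. For an only member, $T_j$ is a product of projectors, so $\|T_j\|\le1$. Thus $\prod_j(G_j\otimes I)T_j$ has norm at most $\nu^{f-v}$.

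Compress every auxiliary factor to $e_0$. This enforces exactly the equalities of labels within classes, and leaves a $2n\times2n$ matrix whose trace is our sum. ∎

**Lemma 3.** *In Appendix C.1, at most $2^{6s}(2s)^{6g+q'}$ pairings have $g_1+g_2=g$.*

*Proof.* **Step 1: cutting to forests.** Fix such a pairing $\pi$. *Gluing* a pair means identifying its two sides, row end to row end and column end to column end. Glue all pairs, make no other identifications, and delete the marked sides. Call the resulting graph the *site graph*. Its edges are the pairs and the unmarked flat sides. Each of its components lies in one group, and it maps naturally to the label graph.

Delete $g_1$ pairs so that the frequency graph becomes a tree. We claim that the $\mathbb F_2$-cycle space of the remaining site graph maps injectively into that of the label graph.

Suppose a nonzero cycle lies in the kernel. It contains no flat side, since each flat side is the only preimage of its edge. It contains an even number of pairs from each block. Its restriction to each group is again a cycle, and no pair is a loop, because a pair joins a row end to a column end. So no group contains exactly one of its pairs. These pairs therefore form a nonempty subgraph of the frequency tree with no vertex of degree one, which is impossible.

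Hence deleting at most $g_2$ further edges makes the site graph a forest. Call all deleted edges *special*. There are at most $g$ of them. Without them, both the site graph and the frequency graph are forests.

**Step 2: encoding.** Record the special pairs, in at most $(2s)^{2g}$ ways, and set them aside. Starting from the separate polygons, we glue the other pairs one at a time. A Gaussian side is *open* if it is neither special nor glued yet. A *partial site* is a maximal set of corners identified by the gluings so far. A *partial block* is a maximal set of nodes connected by them.

Each corner meets two side ends, and each node owns two sides. So each partial site and each partial block is a path or a cycle, and meets at most two open sides. Call two open sides a *candidate* if they meet a common partial site or partial block. Initially there are at most $3s$ candidates. Each gluing creates at most three more, so at most $6s$ ever occur.

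Fix an ordering of the sides, and repeat the following until no side is open.

1. If there is an unexamined candidate, take the first. Record one bit saying whether it belongs to $\pi$, and glue it if it does.
2. Otherwise, take the first open side. Record its partner, in at most $2s$ ways, and glue the two.

These records determine $\pi$. It remains to show that rule 2 is used at most $4g+q'$ times.

**Step 3: counting uses of rule 2.** At any stage, delete the marked and special sides from the partly glued polygons. Call the components *fragments*. Let $\mathsf I$ be the bipartite graph on fragments and partial blocks whose edges are the non-special Gaussian sides, with glued sides identified.

Initially, $\mathsf I$ arises from the tree of polygons and nodes. Marked sides add at most $q'$ components. There are at most $2g$ special sides. Each splits at most one fragment and removes at most one edge, so it adds at most two components. Thus $\mathsf I$ starts with at most $1+q'+4g$ components. Gluing never increases their number.

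We use the following fact. *If a graph morphism from a connected graph to a forest identifies two distinct edges, then it identifies two distinct edges with a common vertex.* Indeed, take a non-backtracking walk that starts with one of the edges and ends with the other. If no adjacent edges were identified, its image would be a non-backtracking walk in a forest that repeats an edge.

The graph $\mathsf I$ maps to the frequency forest, and each fragment maps to the site forest. Under either map, two distinct edges are identified exactly when they are open and form a pair of $\pi$.

Suppose an open pair of $\pi$ lies within one component of $\mathsf I$. By the fact, some open pair of $\pi$ meets a common partial block or a common fragment. In the second case, the fact applied to that fragment gives an open pair of $\pi$ at a common partial site. In both cases, some candidate belongs to $\pi$. It is unexamined, since otherwise it would have been glued. So rule 1 applies.

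Every use of rule 2 therefore joins two components of $\mathsf I$. This can happen at most $4g+q'$ times. ∎

## D Proof for optimality

### D.1 Proof of Proposition 1

Let $d=\lceil n/\mu\rceil$. Then $r\le d\le n$ and $dm<rn_3$. By the Schur–Horn theorem, there are $U,V\in\mathbb R^{n\times r}$ with orthonormal columns and the following row norms. Every row of $U$ has squared norm $r/n$. The matrix $V$ has $d$ rows of squared norm $r/d\le\mu r/n$, and its other rows vanish.

Let $\mathcal U$ and $\mathcal V$ have all Fourier slices equal to $U$ and $V$. Consider the tensors $(\mathcal U+\mathcal D)*\mathcal V^\top$, where $\mathcal D$ is supported on the first horizontal slice and ranges over a small ball in $\mathbb R^{rn_3}$. These tensors are distinct. Since $\mu>1$, for a small enough ball they all satisfy Assumptions 1 and 2 with $\kappa\le2$.

Only $d$ tubes depend on $\mathcal D$. For fixed sensing matrices, the measurements are thus an affine function of $\mathcal D$ of rank at most $dm<rn_3$. An estimator is correct on at most one point of each fiber of this function, hence on a Lebesgue null set. By Fubini's theorem, almost every $\mathcal D$ is recovered with probability zero. ∎

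### D.2 Proof of Proposition 2

We use the truncated Neumann series certificate of [10, 13]. Proposition 3 does not involve $\kappa$, and we may assume $\rho\le1/12$.

Let $\mathcal P^\perp M=(I-\Pi)M(I-\Pi)$ and $\mathcal P=\mathrm{Id}-\mathcal P^\perp$. Put $x_d=(-\mathcal P\mathcal N)^d\operatorname{sign}(X)$. Then $|x_d|_d\le3^d$, so $x=\sum_dx_d\lambda^d$ has $\|x\|_\rho\le2$. With the required probability, (9) holds and Proposition 3 gives
$$\|x_D\|\le2\cdot4^{-D},\qquad\sum_{d<D}\|\mathcal N(x_d)\|\le\tfrac14,\qquad\|\mathcal H_{\Pi,\Pi}\|_{F\to F}\le\rho.$$
Set $\Lambda=(\mathrm{Id}+\mathcal N)\sum_{d<D}x_d$. Then $\mathcal P\Lambda=\operatorname{sign}(X)-x_D$ and $\|\mathcal P^\perp\Lambda\|\le1/4$.

Let $\Delta$ be the dilation of a nonzero tensor in $\ker\mathcal Z$. Then $\Delta=-\mathcal N(\Delta)$, so $\langle\Lambda,\Delta\rangle=0$. Also $\mathcal P\Delta=M\Pi+\Pi M^*$ with $M=(I-\Pi/2)\Delta\Pi$. Hence
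$$\|\Delta\Pi\|_F=\|\mathcal N(\Delta)\Pi\|_F\le\rho\|\Delta\Pi\|_F+N^2\|\mathcal P^\perp\Delta\|_F.$$
It follows that $0<\|\Delta\|_F\le5N^2\|\mathcal P^\perp\Delta\|_*$. The subgradient inequality for the nuclear norm now gives
$$\begin{aligned}\|X+\Delta\|_*-\|X\|_*&\ge\langle\operatorname{sign}(X),\Delta\rangle+\|\mathcal P^\perp\Delta\|_*\\&\ge\tfrac34\|\mathcal P^\perp\Delta\|_*-\|x_D\|_F\|\Delta\|_F\\&\ge\big(\tfrac34-20N^34^{-D}\big)\|\mathcal P^\perp\Delta\|_*>0.\end{aligned}$$
The nuclear norm of a dilation is a fixed multiple of the tensor nuclear norm, so $\mathcal X^\star$ is the unique minimizer. ∎
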